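# A Fourth-Power Law for Generalization in Langevin Dynamics with Fluctuating Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harel et al. (2025) proved that Langevin dynamics at a fixed inverse temperature $\beta$, trained on $N$ samples with expected initial loss $O(1)$, has generalization gap $O(\sqrt{\beta/N})$ at all times. We determine how far this extends to a temperature that changes during training. For losses in $[0,1]$, the worst-case gap after $n$ cycles between $\beta\ge1$ and $\beta+\Delta$, with $\Delta\le1$, is $\Theta(\min\{1,\sqrt{(\beta+n\Delta^4)/N}\})$. The second law of thermodynamics gives only $n\Delta$ in place of $n\Delta^4$. More generally, the guarantee survives every schedule of bounded $q$-variation with $q<4$, and for $q>4$ a schedule of arbitrarily small $q$-variation can make the dynamics memorize random labels. If only the expected initial loss is bounded, cycles compound. The worst-case gap after $n$ cycles between $\beta$ and $r\beta$ is $\Theta(\min\{1,\sqrt{\beta r^n/N}\})$ for $\beta\ge\beta_*(r)$, so logarithmically many warm restarts can destroy generalization.

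## 1 Introduction

A useful generalization guarantee can be evaluated before training and does not grow with the size of the model. Harel et al. [1] obtained one for time-invariant Markov processes with a Gibbs stationary distribution. For continuous Langevin dynamics (CLD), it involves only the temperature and the loss at initialization.

Training is rarely time-invariant. Noise levels are lowered, raised and cycled [2, 3]. One might hope that the coldest temperature visited controls the gap. We show that it does not, even if the temperature stays arbitrarily close to a constant, and we find what replaces it.

In Section 2 we bound the gap for general schedules. The bound does not depend on the dimension, the gradients or the training time, and it applies to schedules much rougher than Brownian motion. In Section 3 we give matching lower bounds for temperature cycles. Section 4 compares these results with earlier work, and Section 5 lists their limitations.

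The lower bounds build a heat engine into the loss, which converts temperature changes into information about the sample. The upper bound shows that every such engine is inefficient when the changes are small.

## 2 Generalization Bounds for General Schedules

**Setting.** Let $f(\theta,z)\in[0,1]$ be an error function and $S\sim D^N$ a sample. Write $E_S(\theta)$ and $E_D(\theta)$ for the empirical and population errors. As in [1], the training loss $L=L_S\ge0$ may depend on $S$ in any way. We call it an *empirical risk* if it is an average of nonnegative per-example losses. All losses are smooth and bounded with bounded derivatives, but no bound on a derivative enters any result. We study
$$d\theta_t=-\nabla L(\theta_t)\,dt-\lambda\beta_t^{-1}\theta_t\,dt+\sqrt{2\beta_t^{-1}}\,dw_t,\qquad \theta_0\sim\nu=\mathcal N(0,\lambda^{-1}I).\tag{1}$$
The *schedule* $(\beta_t)_{0\le t\le T}$ is positive, independent of the data, and either continuous or a step function with finitely many steps. The law of $\theta_t$ given $S$ is $p_t$. The results of this section also hold for CLD normally reflected in a box, with $\lambda=0$ and $\nu$ uniform. The letters $c,C$ denote positive absolute constants.

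### 2.1 Bounding the Divergence

We first record what the method of [1] gives.

**Proposition 2.1 (Iterated second law).** *Start from $\nu$ and apply $m$ Markov kernels, the $i$-th of which preserves the measure $e^{-\beta_iL}\nu$. The resulting law $p$ satisfies*
$$\mathrm{KL}(p\|\nu)\le\beta_1\,\mathbb E_\nu L\,\prod_{i<m}\max\{1,\beta_{i+1}/\beta_i\}.$$
*If $L\le1$, it also satisfies $\mathrm{KL}(p\|\nu)\le\beta_1+\sum_{i<m}(\beta_{i+1}-\beta_i)_+$.*

*Proof.* By [1, Corollary 2.5], the $i$-th kernel does not increase $\mathrm{KL}(p\|\nu)+\beta_i\mathbb E_pL$. Replacing $\beta_i$ by $\beta_{i+1}$ multiplies this quantity by at most $\max\{1,\beta_{i+1}/\beta_i\}$. If $L\le1$, it adds at most $(\beta_{i+1}-\beta_i)_+$. ∎

*Remark 2.2.* For general kernels, the linear cost is real. On $\{1,2,\dots\}$ take $L(j)=j\bmod2$, with $\nu(2k)=e^{-\beta-\Delta}\nu(2k-1)$ and $\nu(2k+1)=e^\beta\nu(2k)$. The swaps $2k-1\leftrightarrow2k$ preserve the Gibbs measure at $\beta+\Delta$, and the swaps $2k\leftrightarrow2k+1$ preserve it at $\beta$. Alternating them $n$ times moves all odd states into $\{j>2n\}$, a set of $\nu$-mass $e^{-n\Delta}$. Hence $\mathrm{KL}\ge n\Delta/2-\ln2$.

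CLD obeys a much stronger bound.

**Definition 2.3 (Roughness of a schedule).** The *path* $\bar\beta:[0,1]\to(0,\infty)$ of a continuous schedule is the schedule with time rescaled. The path of a step schedule is the linear interpolation of its successive values. Let $n_j$ be the least number of intervals into which $[0,1]$ can be cut so that $\bar\beta$ oscillates by at most $2^{-j}$ on each. Set
$$Q=\Big(\sum_{j\ge0}\big(16^{-j}n_j\big)^{1/3}\Big)^3.$$

Thus $Q$ ignores how long each temperature is held. Recall that $\mathrm{KL}(p\|\nu)\le D_2(p\|\nu):=\ln\int(dp/d\nu)^2d\nu$.

> **Theorem 2.4.** *If $0\le L\le1$, then for every schedule and every $t\le T$,*
> $$D_2(p_t\|\nu)\le\beta_0+CQ.$$

The proof is in Appendix A. For $q\ge1$, let $V_q=\sup\sum_i|\bar\beta(s_{i+1})-\bar\beta(s_i)|^q$, where the supremum is over partitions of $[0,1]$.

**Claim 2.5.**
1. *If the path stays in an interval of length $\Delta\le1$ and has $m$ monotone pieces, then $Q\le C(1+m\Delta^4)$.*
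2. *If $1\le q<4$, then $Q\le C_q(1+V_q)$.*

*Proof.* In the first case, $n_j=1$ when $2^{-j}\ge\Delta$, and $n_j\le2m\Delta2^j$ otherwise. In the second, cutting greedily gives $n_j\le1+2^{jq}V_q$. Sum the resulting geometric series. ∎

### 2.2 From Divergence to the Gap

**Corollary 2.6.** *Suppose $0\le L_S\le1$ for all $S$, and let $K=\beta_0+CQ$. For each $t\le T$, the expected gap is at most $\sqrt{K/2N}$. With probability $1-\delta$ over the sample and a single run,*
$$E_D(\theta_t)-E_S(\theta_t)\le\sqrt{\frac{K+2\ln(1/\delta)}{2N}}.$$

*Proof.* The expected gap is at most $\sqrt{\mathbb E\,\mathrm{KL}(p_t\|\nu)/2N}$ [4]. For the second statement, Hoeffding's inequality shows that the gap exceeds $\varepsilon$ with probability at most $e^{-2N\varepsilon^2}$ under $D^N\otimes\nu$. By Cauchy–Schwarz, the true probability is at most $e^{K/2-N\varepsilon^2}$. ∎

## 3 Special Case: Temperature Cycles

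By *$n$ cycles between $\beta_-$ and $\beta_+$* we mean the schedule on $[0,n]$ that equals $\beta_-$ on the first half of each unit interval and $\beta_+$ on the second. The *worst-case gap* of a class of losses is the supremum of $\mathbb E[E_D(\theta_n)-E_S(\theta_n)]$ over learning problems, dimensions, $\lambda>0$ and losses in the class. We take $n\ge1$ and $N\ge2$.

> **Theorem 3.1 (Bounded loss).** *Let $\beta\ge1$ and $0<\Delta\le1$, and run $n$ cycles between $\beta$ and $\beta+\Delta$.*
> 1. *Up to absolute constants, the worst-case gap of losses with $0\le L_S\le1$ is*
> $$\min\Big\{1,\sqrt{(\beta+n\Delta^4)/N}\Big\}.$$
> 2. *If $n\ge C\varepsilon^{-2}N^{18}\Delta^{-4}$, some empirical risk with per-example losses in $[0,1]$ gives expected training error at most $\varepsilon$ and population error $1/2$.*

**Corollary 3.2 (The critical exponent is four).** *Consider losses in $[0,1]$ and schedules with $\beta_0=1$. If $1\le q<4$ and $V_q\le1$, the expected gap is at most $C_q/\sqrt N$. If $q>4$, then for every $N$ and $\varepsilon>0$, some schedule with $V_q\le\varepsilon$ and some empirical risk give expected gap at least $1/2-\varepsilon$.*

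*Proof.* The first statement follows from Claim 2.5 and Corollary 2.6. For the second, take the least $n$ allowed in Theorem 3.1(2). Then $V_q\le2n\Delta^q\to0$ as $\Delta\to0$. ∎

The in-expectation bound of [1] needs only the mean initial loss to be bounded. Under that assumption the answer is very different.

> **Theorem 3.3 (Bounded initial loss).** *Fix $r>1$. For $\beta\ge\beta_*(r)$, run $n$ cycles between $\beta$ and $r\beta$. Up to constants depending on $r$, the worst-case gap of losses with $\mathbb E_\nu L_S\le1$ for all $S$ is*
> $$\min\Big\{1,\sqrt{\beta r^n/N}\Big\}.$$
> *Once $n\ge\log_r(N/\beta)+C_r$, an empirical risk in this class has expected gap at least $c$.*

The upper bounds in both theorems follow from Section 2. The lower bounds are proved in Appendices B–D.

### 3.1 Interpreting Theorems 3.1 and 3.3

**Why the fourth power?** The following picture is only intuition. A change of size $\Delta$ moves an $O(\Delta)$ fraction of the mass, and alters by $O(\Delta)$ the odds of the routes that this mass takes. A cycle therefore produces a net displacement of order $\Delta^2$, against diffusion of order one. The divergence created by a small displacement is its square.

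**Which schedules are safe?** By Proposition 2.1, a monotone schedule costs no more than its coldest temperature. For bounded losses, Corollary 2.6 gives the rate $N^{-1/2}$ for every fixed Hölder schedule with exponent above $1/4$. This includes schedules of infinite total variation, for which the second law gives nothing.

**Clipping matters.** At constant temperature, [1] gives the same in-expectation bound for $L\le1$ and for $\mathbb E_\nu L\le1$. Now alternate between a large constant $\beta$ and $2\beta$. A constant gap requires $\Omega(N)$ cycles in the first case, while $\log_2N+O(1)$ cycles can suffice in the second.

## 4 Related Work

**Time-uniform generalization.** The closest work is [1], and Proposition 2.1 is a direct iteration of its main inequality. Maurer, Mirzaei and Pontil [5] sharpen that inequality using convergence to the Gibbs posterior, again for time-invariant processes. Trajectory-based bounds [6, 7] allow varying step sizes or noise levels, but depend on gradient norms.

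**Time-inhomogeneous processes.** Dembo, Huang and Zheng [8] prove heat kernel bounds for random walks whose reversing measures either increase or have controlled total variation in logarithmic sup norm. They also give a walk whose speed is of the order of the product of two modulation amplitudes.

**Brownian motors.** Transport driven by temperature oscillations is due to Reimann et al. [9]; see [10] for a survey. Quadratic response of the current to weak driving is familiar in that literature. Our identity (8) is a finite-time form of Parrondo's formula for adiabatic ratchets [11].

### 4.1 Explicit Comparison

Each row corresponds to a gap of order $\min\{1,\sqrt{K/N}\}$.

| Result | Schedule | Loss | $K$ |
|---|---|---|---|
| Harel et al. [1] | constant | $\mathbb E_\nu L\le1$ | $O(\beta)$ |
| [1], iterated | $n$ cycles of height $\Delta\le1$ | $L\le1$ | $O(\beta+n\Delta)$ |
| Theorem 3.1 | $n$ cycles of height $\Delta\le1$ | $L\le1$ | $\Theta(\beta+n\Delta^4)$ |
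| Theorem 3.3 | $n$ cycles of ratio $r$ | $\mathbb E_\nu L\le1$ | $\Theta(\beta r^n)$ |

### 4.2 Technical Novelty

Perturbative calculations for ratchets fix a landscape and a waveform. Theorem 2.4 is uniform over landscapes, dimensions and timings, and Remark 2.2 shows that it cannot follow from Gibbs invariance alone. The proof combines analytic perturbation theory [12] with Davie's induction for rough differential equations [13]. The new step is to measure local errors in a dissipation seminorm. Errors on adjacent intervals then add in squares, which raises the critical exponent of a first-order expansion from two to four.

## 5 Discussion, Limitations, and Future Work

**Summary.** With a bounded loss, a small temperature cycle costs the fourth power of its height. With only a bounded initial loss, each restart can multiply the complexity term by the temperature ratio.

**The examples.** The predictors are linear classifiers, but the losses are engineered and have very large derivatives. They rule out better bounds under the assumptions of [1], and do not show that practical restarts are harmful. They are given only for Gaussian $\nu$.

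**Empirical risks.** The matching rates use losses that are nonlinear functions of the empirical margin, as [1] permits. For empirical risks, we obtain the sharp power of $\Delta$ and the sharp number of restarts up to an additive constant. We have not optimized the power of $N$ in Theorem 3.1(2).

**The endpoint.** We do not know whether bounded $4$-variation suffices when many amplitudes are present at once.

---

**Appendix structure.** Appendix A proves Theorem 2.4. Appendix B sets up the lower bounds, which are proved in Appendices C and D. Throughout, we measure time by $\int dt/\beta_t$. This leaves $Q$ unchanged and turns (1) into
$$d\theta_t=-\beta_t\nabla L(\theta_t)\,dt-\lambda\theta_t\,dt+\sqrt2\,dw_t.\tag{2}$$

## A Proof of Theorem 2.4

### A.1 Preliminaries

For $z\in\mathbb C$, define
$$(f,g)_z=\int f\bar g\,e^{-zL}d\nu,\qquad \mathcal E_z(f,g)=\int\nabla f\cdot\nabla\bar g\,e^{-zL}d\nu.$$
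Let $-A_0$ be the generator of (2) with zero loss. Put $B=\nabla L\cdot\nabla$ and $A_z=A_0+zB$. Then $A_z$ is the operator determined by $(A_zf,g)_z=\mathcal E_z(f,g)$ for $g\in H^1(\nu)$.

The operator $B$ is bounded from $H^1(\nu)=\mathrm{Dom}(A_0^{1/2})$ to $L^2(\nu)$. By standard perturbation theory [12, Chapter IX], $P^z_t=e^{-tA_z}$ is therefore an analytic semigroup that is entire in $z$. For a step function $a$ on $[0,t]$, let
$$R^z[a]=-\int_0^ta(s)\,P^z_{t-s}BP^z_s\,ds.$$
The integral converges in operator norm, and Duhamel's formula reads $\partial_zP_t^z=R^z[1]$.

For real $b$, the operator $A_b$ is self-adjoint and nonnegative for $(\cdot,\cdot)_b$. Write $\|\cdot\|_b$ for the corresponding norm, and define a seminorm by
$$\kappa_{b,t}(f)^2=\inf_{\varphi\in H^1(\nu)}\big\{\|f-\varphi\|_b^2+t\,\mathcal E_b(\varphi,\varphi)\big\}=(\psi(tA_b)f,f)_b,\qquad\psi(x)=\frac x{1+x}.$$
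It increases with $t$ and is at most $\|f\|_b$. Since $0\le L\le1$, replacing $b$ by $b'$ changes the norm and the seminorm by factors of at most $e^{|b-b'|/2}$. We omit $b$ when it is clear.

We have $\psi(x+y)-\psi(x)\ge\psi(y)/(1+x)^2\ge e^{-2x}\psi(y)$, so the spectral theorem gives
$$\kappa_s(f)^2+\kappa_t(P^b_sf)^2\le\kappa_{s+t}(f)^2.\tag{3}$$

### A.2 Response to a change of temperature

**Lemma A.1.** *If $b$ is real and $|z-b|\le1/4$, then $\|P_t^zf-f\|_b\le C\kappa_{b,t}(f)$. In particular, $\|P^z_t\|_b\le C$.*

*Proof.* Let $\zeta\ne0$ with $|\arg\zeta|\le3\pi/4$, and put $\mathfrak a(u,g)=\zeta(u,g)_z+\mathcal E_z(u,g)$. The weight $e^{-(z-b)L}$ has modulus in $[e^{-1/4},e^{1/4}]$ and argument in $[-1/4,1/4]$. All contributions to $\mathfrak a(u,u)$ thus lie in one sector of opening $3\pi/4+1/2<\pi$. Hence
$$|\mathfrak a(u,u)|\ge c\big(|\zeta|\,\|u\|^2+\mathcal E_b(u,u)\big).$$
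By Lax–Milgram, $G_\zeta=\zeta(\zeta+A_z)^{-1}$ exists and has norm at most $C$.

For $\varphi\in H^1(\nu)$, the function $u=G_\zeta\varphi-\varphi$ satisfies $\mathfrak a(u,u)=-\mathcal E_z(\varphi,u)$, so $|\zeta|\,\|u\|^2\le C\mathcal E_b(\varphi,\varphi)$. Writing $f=\varphi+(f-\varphi)$ gives $\|G_\zeta f-f\|\le C\kappa_{1/|\zeta|}(f)$. Finally,
$$P^z_tf-f=\frac1{2\pi i}\int e^{t\zeta}(G_\zeta f-f)\frac{d\zeta}\zeta,$$
where the contour consists of the rays $\arg\zeta=\pm3\pi/4$, $|\zeta|\ge1/t$, joined by an arc of radius $1/t$. On it, $\kappa_{1/|\zeta|}\le\kappa_t$ and $\int|e^{t\zeta}|\,|d\zeta/\zeta|\le C$. ∎

**Lemma A.2.** *For real $b$, we have $\|R^b[a]f\|_b\le C\|a\|_\infty\kappa_{b,t}(f)$. There is also an absolute $\epsilon_0\in(0,1/8)$ such that, if $a$ has at most $m$ steps and $|z-b|\le\epsilon_0$,*
$$\|R^z[a]f\|_b\le Cm^{1/8}\|a\|_\infty\kappa_{b,t}(f).$$

*Proof.* Assume $\|a\|_\infty\le1$ and take $\|y\|=1$. Put $f_s=P^b_sf$ and $y_s=P^b_{t-s}y$. The product rule gives
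$$(Bf_s,y_s)_b=(LA_bf_s,y_0)_b+(LA_bf_s,y_s-y_0)_b-\int L\,\nabla f_s\cdot\nabla\bar y_s\,e^{-bL}d\nu.$$
Multiply by $a(s)$ and integrate. Each of the three terms is at most $C\kappa_t(f)$ in absolute value, by the following consequences of the spectral theorem.

- For the first, $\|\int_0^ta(s)A_bf_s\,ds\|\le\|f-P^b_tf\|\le C\kappa_t(f)$.
- For the second, $\|A_bf_s\|\le C\kappa_t(f)/s$ and $\|y_s-y_0\|\le s/t$. The latter uses $u^{1-h}-u\le h$ for $u,h\in[0,1]$.
- For the third, $\int_0^t\mathcal E_b(f_s,f_s)\,ds\le C\kappa_t(f)^2$ and $\int_0^t\mathcal E_b(y_s,y_s)\,ds\le1/2$.

This proves the first claim. By comparability of norms, the same bound holds for $R^z$ at all real $z$ with $|z-b|\le1/8$.

For complex $z$ in this disc, a step $[s,s+h]$ contributes $a\,P^z_{t-s-h}(\partial_zP^z_h)P_s^zf$. By Lemma A.1 and Cauchy's estimate, its norm is at most
$$C\kappa_h(P^z_sf)\le C\big(\kappa_t(f)+\|P^z_sf-f\|\big)\le C\kappa_t(f).$$
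So $\|R^z[a]f\|\le Cm\,\kappa_t(f)$ on the disc.

The two-constants theorem says that a holomorphic function on a half-disc, bounded by $M$ on the diameter and by $Mm$ on the arc, is bounded by $Mm^{\omega(z)}$, where $\omega$ is the harmonic measure of the arc. Apply it to $(R^z[a]f,y)_b$ on both half-discs. Choose $\epsilon_0$ so that $\omega\le1/8$ within distance $\epsilon_0$ of the centre. ∎

### A.3 A block of small roughness

Fix a step schedule. Each step corresponds to an interpolation node of $\bar\beta$. For an interval $I\subseteq[0,1]$, let $\Pi_I$ be the transition operator of the steps whose nodes lie in $I$. Let $t_I$ be their total duration, and let $\beta_I$ be the step function on $[0,t_I]$ that lists them in reverse chronological order. This is the order in which they act on functions. The first-order expansion of $\Pi_I$ at $z$ is
$$\widehat\Pi_I^z=P^z_{t_I}+R^z[\beta_I-z].$$

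**Lemma A.3.** *Split $I$ in two repeatedly. Suppose $\bar\beta$ oscillates by at most $w_k$ on each of the $2^k$ intervals of generation $k$. If $\gamma=\sum_k2^{k/2}w_k^2$ is below a small absolute constant, then $\|\Pi_I\|_b\le2$ for every $b\in\bar\beta(I)$.*

*Proof.* Put $W_k=\sum_{i\ge0}2^{i/8}w_{k+i}$. Then $2^{k/4}W_k=\sum_i2^{-i/8}\,2^{(k+i)/4}w_{k+i}$, so Minkowski's inequality gives
$$\sum_k2^{k/2}W_k^2\le C\gamma,\qquad w_k\le W_k\le C\sqrt\gamma\,2^{-k/4}.\tag{4}$$

*Changing the expansion point.* Let $J$ have generation $k$, and let $b'\in\bar\beta(J)$. Choose one value of $\bar\beta$ on every descendant of $J$ and telescope. This writes $\beta_J-b'$ as a uniformly convergent sum $\sum_{i\ge0}a_i$, where $a_i$ has at most $2^{i+1}$ steps and $\|a_i\|_\infty\le w_{k+i}$. By Lemma A.2,
$$\|R^z[\beta_J-b']f\|\le CW_k\kappa_{t_J}(f)\qquad\text{for }|z-b'|\le\epsilon_0.$$
Since $R^z[1]=\partial_zP^z_{t_J}$, we have
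$$\partial_z\widehat\Pi^z_J=\partial_zR^z[\beta_J-b']+(b'-z)\,\partial_z^2P^z_{t_J}.$$
Cauchy's estimates and Lemma A.1 now give, for real $b$ with $|b-b'|\le\epsilon_0/2$,
$$\|(\widehat\Pi_J^b-\widehat\Pi_J^{b'})f\|\le C|b-b'|\,(W_k+|b-b'|)\,\kappa_{t_J}(f).\tag{5}$$

*The finest generations.* Let $e_k$ be the least constant such that
$$\|(\Pi_J-\widehat\Pi^b_J)f\|_b\le e_k\,\kappa_{b,t_J}(f)$$
for all $f$, all $J$ of generation $k$, and all $b\in\bar\beta(J)$. The schedule takes finitely many values, so for large $k$ all nodes in $J$ carry the same value $b'$. Then $\Pi_J=\widehat\Pi_J^{b'}$, and (5) gives $e_k\le CW_k^2$.

*The recursion.* Let $J$ have generation $k$, with later child $J_1$ and earlier child $J_2$. Fix $b\in\bar\beta(J)$. Write $\Pi_{J_i}=P_i+R_i+Z_i$, where $P_i+R_i=\widehat\Pi^b_{J_i}$ is the expansion above. By Lemma A.2 and (5),
$$\|R_if\|\le Cw_k\kappa_{t_{J_i}}(f),\qquad\|Z_if\|\le e'\kappa_{t_{J_i}}(f),\qquad e'=\exp(w_k)\,e_{k+1}+CW_k^2.$$
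We have $\Pi_J=\Pi_{J_2}\Pi_{J_1}$ and $\widehat\Pi^b_J=P_2P_1+R_2P_1+P_2R_1$. Therefore
$$\Pi_J-\widehat\Pi_J^b=P_2Z_1+Z_2P_1+(R_2+Z_2)(R_1+Z_1).$$
The operator $P_2$ is a contraction, and (3) gives $\kappa_{t_{J_1}}(f)+\kappa_{t_{J_2}}(P_1f)\le\sqrt2\,\kappa_{t_J}(f)$. Hence $e_k\le\sqrt2\,e'+(Cw_k+e')^2$. For $x_k=2^{k/2}e_k$, this implies
$$x_k\le\big(\exp(w_k)+C2^{-k/2}x_{k+1}\big)x_{k+1}+C2^{k/2}W_k^2.$$
By (4), the product $\prod_k(\exp(w_k)+C2^{-k/2})$ is bounded by an absolute constant. Downward induction from a large $k$ gives $x_k\le C\gamma\le1$ for all $k$. Thus $\|\Pi_I\|_b\le1+Cw_0+e_0\le2$. ∎

### A.4 Arriving at Theorem 2.4

Restricting a schedule does not increase $Q$, so we may take $t=T$. Assume first that it is a step schedule.

Let $\alpha_j=(16^{-j}n_j)^{1/3}$ and $\alpha=\sum_j\alpha_j$, so that $Q=\alpha^3\ge1$. For every $j$, put mass $\mu_j=\alpha^2\alpha_j/n_j$ at each interior cut point of a partition attaining $n_j$. The total mass is at most $Q$, and
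$$4^{-j}\mu_j^{-1/2}=\alpha_j/\alpha.\tag{6}$$
In particular, $\mu_0\ge1$. If the interior of an interval has mass less than $\mu_j$, then $\bar\beta$ oscillates by at most $2^{-j}$ on it.

Split $[0,1]$ repeatedly at medians, so that the interior of each child has at most half the mass of its parent's interior. Fix a small absolute $\epsilon<1$. Some generation consists of at most $2Q/\epsilon$ intervals, each of interior mass at most $\epsilon$. Call these *blocks*.

Let $j_k\ge1$ be the least $j$ with $\mu_j\le\epsilon2^{-k}$, which exists because $\mu_j\to0$. The $k$-th descendants of a block have oscillation at most $w_k=2^{1-j_k}$. By (6),
$$\sum_k2^{k/2}w_k^2\le4\sum_j4^{-j}\sum_{k:\,2^k\le\epsilon/\mu_j}2^{k/2}\le C\sqrt\epsilon.$$
So Lemma A.3 applies to every block. Each block has oscillation at most one, so passing between the norms of neighbouring blocks costs a constant factor. Consequently,
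$$|\mathbb Ef(\theta_T)|\le e^{\beta_0/2}\|\Pi_{[0,1]}f\|_{\beta_0}\le e^{\beta_0/2+CQ}\|f\|_{\beta_T}\le e^{\beta_0/2+CQ}\|f\|_{L^2(\nu)}.$$
Duality gives the theorem for step schedules.

For a continuous schedule, sample it on a fine grid. The path of the sampled schedule is the original path composed with a nondecreasing map: between grid points, take the first hitting time of each intermediate value. So no $n_j$ increases. As the mesh tends to zero, the laws converge in total variation by Girsanov's theorem. The bound on $|\mathbb Ef(\theta_T)|$ therefore passes to the limit for bounded $f$, which suffices. ∎

## B Tools for the Lower Bounds

**Scaling.** Rescaling space and time in (2) preserves the product of $\lambda$ and the length of a phase. Since $\lambda$ is free in (1), we may choose both $\lambda$ and the length $\tau$ of the cold phases in (2). The hot phases then last $\tau\beta_+/\beta_-$. Unless stated otherwise, $\lambda=1$.

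**The learning problem.** Let $x$ be uniform on $\{1,\dots,d\}$ and let $y$ be an independent uniform sign. Predict $\operatorname{sign}\theta_x$ and use the zero-one error, so that $E_D\equiv1/2$. The parameter vector may have further coordinates that the predictor ignores. Inputs collide with probability at most $N^2/d$, and $d$ is arbitrary, so we may assume they are distinct. Put
$$\xi_i=y_i\theta_{x_i},\qquad\xi=N^{-1/2}\sum_i\xi_i.$$
Suppose the loss depends on the predictor's coordinates only through $\xi$. Then their component orthogonal to $\xi$ is an independent stationary Ornstein–Uhlenbeck process. With $\Phi$ the standard normal distribution function,
$$\mathbb E[E_D-E_S]=\mathbb E\,g(\xi),\qquad g(u)=\Phi\big(u/\sqrt{N-1}\big)-\tfrac12.\tag{7}$$
The function $g$ is odd, increasing and $C/\sqrt N$-Lipschitz. Also, $g(u)\ge c\min\{1,u/\sqrt N\}$ for $u\ge0$.

For $K\ge1$, fix a smooth nonincreasing $\ell_K:\mathbb R\to[0,1]$ whose derivative has compact support and satisfies $-\ell_K'\ge1/(8\sqrt K)$ on $[-2\sqrt K,2\sqrt K]$.

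**Lemma B.1.** *Let $dX=-b_t\ell_K'(X)\,dt-X\,dt+\sqrt2\,dw$, with $X_0\sim\mathcal N(0,1)$, $b_t\ge0$ and $T\ge1$. Suppose that $b_t\ge K$ throughout $[T-1,T]$ on an event that has probability at least $1/4$ and is independent of $(X_0,w)$. Then*
$$\mathbb E\,g(X_T)\ge c\min\{1,\sqrt{K/N}\},\qquad\mathbb P(X_T>0)\ge\tfrac12+c.$$

*Proof.* Let $O$ solve the same equation with $b_t=0$, and put $Z=X-O$. Then $Z'=-b_t\ell_K'(X)-Z$, so $Z\ge0$. With probability at least $c$, the stated event occurs, $|O|\le1$ on $[T-1,T]$, and $-1/20<O_T<0$. In that case $Z'\ge\sqrt K/8-Z$ on $[T-1,T]$ whenever $Z\le\sqrt K$. Hence $Z_T\ge\sqrt K/16$ and $X_T\ge\sqrt K/80$. Both claims follow, since $X_T\ge O_T$ always and $O_T$ is symmetric. ∎

The next lemma is an instance of the averaging principle [14]. It uses one hidden coordinate to make the shape of the landscape depend on the temperature.

**Lemma B.2.** *Let $\alpha,H\ge0$ and $p$ be smooth functions on $\mathbb R^k$, bounded with bounded derivatives, with $p$ taking values in a compact subset of $(0,1)$. Set*
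$$F_b=b\alpha-\ln\big(p+(1-p)e^{-bH}\big).$$
*Fix a step schedule. There is a sequence of losses on $\mathbb R^{k+1}$ of the form $\alpha(\theta)+H(\theta)\chi(p(\theta),\theta')$, with $0\le\chi\le1$, for which the first $k$ coordinates of (2) at time $T$ converge in $L^1$ to the solution of*
$$d\theta=-\nabla F_{\beta_t}(\theta)\,dt-\lambda\theta\,dt+\sqrt2\,dw.$$

*Proof.* Let $\chi_\epsilon(p,s)$ be the $1$-periodic indicator of $\{p<s<1\}$, with its two jumps smoothed by fixed profiles of width $\epsilon$. Put
$$\Lambda(\theta,s)=\alpha+H\chi_\epsilon(p,s),\qquad F_b^\epsilon=-\ln\int_0^1e^{-b\Lambda}ds.$$
The integral equals $e^{-b\alpha}\big(p+(1-p)e^{-bH}+\epsilon\,\varsigma(bH)\big)$ for a fixed smooth $\varsigma$. Thus $\nabla F^\epsilon_b\to\nabla F_b$ uniformly as $\epsilon\to0$.

Use the loss $\Lambda(\theta,\theta'/\eta)$. The function $b\nabla_\theta\Lambda-\nabla F^\epsilon_b$ has mean zero under $e^{-b\Lambda}ds$. Integrating twice in $s$, we can write it as $(\partial_s^2-b\,\partial_s\Lambda\,\partial_s)\varphi_b$, where $\varphi_b$ is periodic in $s$ and bounded with bounded derivatives.

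By Proposition 2.1, $\mathrm{KL}(p_t\|\nu)$ is bounded uniformly in $\eta$, and hence so is $\mathbb E|\theta_t'|$. Itô's formula for $\eta^2\varphi_b(\theta_t,\theta'_t/\eta)$ on each phase then gives
$$\sup_{t\le T}\mathbb E\Big|\int_0^t\big(\beta_u\nabla_\theta\Lambda-\nabla F^\epsilon_{\beta_u}\big)du\Big|=O(\eta).$$
Apply Gronwall's inequality, and let first $\eta\to0$ and then $\epsilon\to0$. ∎

## C Proof of Theorem 3.1

**Lemma C.1 (A ratchet).** *Let $\beta>0$ and $0<\Delta\le\min\{1,\beta\}$. For $n$ cycles between $\beta$ and $\beta+\Delta$, there are $\lambda$ and a loss $\mathbb R^2\to[0,1]$ whose first coordinate $X$ satisfies, at the final time,*
$$\mathbb E\big(M-\sqrt\lambda X\big)_+\le C,\qquad M=c\min\{1,\beta^7\}\,\Delta^2\sqrt n.$$

*Proof.* Write $\beta_-=\beta$ and $\beta_+=\beta+\Delta$. Let $a=c_0\min\{1,\beta^2\}$ with $c_0$ small, and let $\delta=a\Delta$. Define
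$$\rho_-=1+a\sin4\pi x,\qquad\rho_+=\rho_-+\delta\cos2\pi x,\qquad U_\pm=-\ln\rho_\pm.$$

*Step 1: realizing the two potentials.* Take $H=1/3$ in Lemma B.2. Then $F_b=b(\alpha+\phi_b(p))$, where
$$\phi_b(p)=-\tfrac1b\ln\big(p+(1-p)e^{-b/3}\big)\in[0,\tfrac13],\qquad\phi_b'=-\frac1{k_b},\qquad k_b=bp+\frac b{e^{b/3}-1}.$$
Let $\sigma=\big((\beta/6)/\sinh(\beta/6)\big)^2\le1$. For $p\in[3\sigma/4,7/8]$ and $b\in[\beta_-,\beta_+]$, writing $s=b/3$, we have
$$\partial_bk_b=p-\frac{s-1+e^{-s}}{4\sinh^2(s/2)}\ge p-\frac\sigma2\ge\frac p3,\qquad k_b\le bp+3\sigma\le(\beta+5)p.$$
Hence $(\phi_{\beta_+}-\phi_{\beta_-})'\ge\Delta/(3(\beta+5)^2p)$. Since $\ln(7/(6\sigma))\ge c(1+\beta)$, the function $\phi_{\beta_+}-\phi_{\beta_-}$ maps this range of $p$ diffeomorphically onto an interval of length at least $c\Delta/(1+\beta)$. On the other hand,
$$|U_+/\beta_+-U_-/\beta_-|\le Ca\Delta(\beta^{-1}+\beta^{-2})\le Cc_0\Delta/(1+\beta).$$
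For small $c_0$, there is therefore a smooth periodic $p(x)$ with
$$(\phi_{\beta_+}-\phi_{\beta_-})(p)=U_+/\beta_+-U_-/\beta_-+\text{const}.$$
Set $\alpha=\frac12+U_-/\beta-\phi_\beta(p)\in[0,\frac23]$. Then $F_{\beta_\pm}=U_\pm+\text{const}$, and the losses of Lemma B.2 lie in $[0,1]$. It remains to study
$$dX=-U_t'(X)\,dt-\lambda X\,dt+\sqrt2\,dw,$$
where $U_t$ alternates between $U_-$ and $U_+$. Each phase lasts between $\tau$ and $2\tau$. Let $P$ be the period and $T=nP$.

*Step 2: a harmonic coordinate.* Let $\hat\rho_\pm\propto1/\rho_\pm$ be probability densities on $\mathbb R/\mathbb Z$. Consider $\partial_tk+(k'-U_t'k)'=0$ on the circle, solved backward in time. This equation preserves $\int k$. Within a phase, $k/\hat\rho_\pm$ evolves by the semigroup of a circle diffusion with bounded drift. By Doeblin's argument, a phase contracts mean-zero functions in sup norm by a factor $\eta\le Ce^{-c\tau}$.

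For large $\tau$, the contraction principle gives a $P$-periodic solution with $\int k=1$. Let $k_0$ and $k_1$ be its values at the starts of the hot and cold phases. Then
$$\|k_0-\hat\rho_-\|_\infty\le\eta\|k_1-\hat\rho_-\|_\infty,\qquad\|k_1-\hat\rho_+\|_\infty\le\eta\|k_0-\hat\rho_+\|_\infty.$$
Since $\|\hat\rho_+-\hat\rho_-\|_\infty\le C\delta$, both left sides are at most $C\eta\delta$. The maximum principle gives $0\le k\le C$ at all times.

Define $h(t,x)$ by $h'=k$, $\partial_th=U_t'k-k'$ and $h(0,0)=0$. For some constant $v$,
$$\partial_th+h''-U_t'h'=0,\qquad h(t,x+1)=h(t,x)+1,\qquad h(t+P,x)=h(t,x)-v.$$
Within a phase, $\frac d{dt}\int_0^1h\rho_\pm=-\int_0^1(\rho_\pm k)'=0$. Let $h_0,h_1$ be the values of $h$ at the starts of the first two phases. Using this conservation law in both phases and integrating by parts,
$$v=\int_0^1(h_0-h_1)(\rho_+-\rho_-)\,dx=\frac\delta{2\pi}\int_0^1(k_1-k_0)\sin2\pi x\,dx.\tag{8}$$
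Also, $h(t,x)-x$ oscillates in $x$ by at most one. Together with the conservation law, this gives $|h(t,x)-x+vt/P|\le C$.

*Step 3: the speed.* Since $\rho_-$ has period $1/2$, we have $\int\hat\rho_-\sin2\pi x=0$. Averaging under $x\mapsto x+\frac12$ and then under $x\mapsto-x$ gives
$$\int_0^1\frac{\sin2\pi x}{\rho_+}\,dx=\int_0^1\frac{a\delta\sin^24\pi x}{\prod_\pm\big((1\pm a\sin4\pi x)^2-\delta^2\cos^22\pi x\big)}\,dx\ge\frac{a\delta}2.$$
So (8) yields $v\ge ca\delta^2-C\eta\delta^2$. Choosing $\tau=C\ln(1/a)$ gives $v\ge ca^3\Delta^2$.

*Step 4: overcoming the weight decay.* Take $\lambda=c_1/T$ with $c_1$ small. Set $Y_t=-h(t,X_t)-vt/(2P)$, which is within $C$ of $vt/(2P)-X_t$. By Itô's formula,
$$dY=\big(\lambda Xk-v/(2P)\big)dt-\sqrt2\,k\,dw.$$
When $Y>0$ we have $X\le vn/2+C$, so the drift is at most $C\lambda$. Hence
$$\tfrac d{dt}\mathbb E(Y_t)_+^2\le\lambda\,\mathbb E(Y_t)_+^2+C.$$
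Since $\mathbb EY_0^2\le C/\lambda$, we obtain $\mathbb E(Y_T)_+^2\le C/\lambda$. Thus $\mathbb E(\sqrt\lambda\,vn/2-\sqrt\lambda X_T)_+\le C$. Finally,
$$\sqrt\lambda\,vn/2\ge ca^3\Delta^2\sqrt{n/\ln(1/a)}\ge ca^{7/2}\Delta^2\sqrt n.\qquad∎$$

*Proof of Theorem 3.1(1).* Claim 2.5 and Corollary 2.6 give the upper bound. For the lower bound we use two losses.

First take $\ell_\beta(\xi)$, with total time one in (2). By Lemma B.1 and (7), its gap is at least $c\min\{1,\sqrt{\beta/N}\}$. This suffices when either $N$ or $n\Delta^4$ is below an absolute constant.

Next, rescale the loss of Lemma C.1 to $\lambda=1$ and apply it to $\xi$ and one extra coordinate. By (7), its gap is at least $g(c\Delta^2\sqrt n)-C/\sqrt N$. When $N$ and $n\Delta^4$ exceed a large constant, this is at least $c\min\{1,\sqrt{n\Delta^4/N}\}$. The larger of the two gaps proves the claim. ∎

*Proof of Theorem 3.1(2).* Give each input $x$ an extra coordinate $\theta_x'$. Let $\ell$ be the loss of Lemma C.1 for the parameters $\beta/N$ and $\Delta/N$, and use the per-example loss $\ell(y\theta_x,\theta'_x)$. Each pair $(\xi_i,\theta'_{x_i})$ then follows the dynamics of that lemma, with $M\ge cN^{-9}\Delta^2\sqrt n$. By Markov's inequality, $\mathbb P(\xi_i\le0)\le C/M\le\varepsilon/2$. Take $d\ge2N^2/\varepsilon$ to account for collisions. ∎

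## D Proof of Theorem 3.3

Constants may now depend on $r$. Proposition 2.1 gives $\mathrm{KL}\le\beta r^n$, and hence the upper bound. For the lower bound, take $\lambda=1$ and $\tau=2$, and add a coordinate $u$. We will make $u$ advance by one unit in every phase.

**The strokes.** Let $A$ be a large constant and $m_k=1+A(2k+3)^2$. Put $s_1=c_2\beta$, with $c_2$ small and independent of $A$, and define
$$\alpha_k=(s_k-m_k)/\beta,\qquad s_{k+1}=r\beta\alpha_k+m_k.$$
Choose $\beta_*(r)$ so that $s_1\ge4\sum_{j\ge1}r^{1-j}m_j$. Since $r(s_k-m_k)\le s_{k+1}\le rs_k$, induction gives
$$\tfrac12r^{k-1}s_1\le s_k\le r^{k-1}s_1,\qquad s_k\ge2m_k.$$
In particular, $K:=r\beta\alpha_n\ge r^ns_1/4\ge1$.

Let $(\alpha(u),\sigma_0(u))$ traverse the polygonal line
$$(0,s_1)\to(\alpha_1,m_1)\to(0,s_2)\to\cdots\to(0,s_n)\to(\alpha_n,m_n).$$
It crosses the $i$-th segment while $u\in[i-\frac23,i-\frac13]$, following a fixed smooth monotone profile, and is constant otherwise. By construction, $\beta\alpha+\sigma_0$ is constant on odd segments and $r\beta\alpha+\sigma_0$ is constant on even ones.

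Only the last stroke uses the data. For $u\ge2n-1$, replace $\alpha$ by
$$\alpha_n\big(1-\omega(u)+\omega(u)J_S(\theta)\big).$$
Here $\omega$ increases smoothly from $0$ to $1$ on $[2n-\frac23,2n-\frac13]$ and is constant on either side. The function $J_S\in[0,1]$ is chosen below.

**The loss.** On $[-\frac13,2n+\frac13]$, set
$$\sigma=\sigma_0-A(u+2)^2,\qquad Y=s_1r^{1+u/2},\qquad H=2Y/\beta,\qquad p=e^{-\sigma}.$$
Then $1\le\sigma\le Y$, $\beta\alpha\le Y$ and $|\sigma'|\le CY$, with $C$ independent of $A$. Extend $\sigma$ and $H$ smoothly so that they are constant outside a compact set, keeping $\sigma\ge1/2$, $H\ge0$ and $\alpha+H\le Cc_2r^{|u|/2}$. Since $u$ is standard Gaussian under $\nu$, the losses of Lemma B.2 satisfy $\mathbb E_\nu L_S\le1$ for small $c_2$. They are empirical risks whenever $J_S$ is one. The limiting potentials are
$$F_b=b\alpha+\sigma-\ln\big(1+(e^\sigma-1)e^{-bH}\big).$$

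**The coordinate $u$ advances.** For $b\in\{\beta,r\beta\}$ and $u\in[-\frac13,2n+\frac13]$, the derivative of the logarithmic term is at most $CYe^{-Y}\le C$ in absolute value. During phase $i$, we have $\partial_u(b\alpha+\sigma_0)\le0$ on $I_i=[i-\frac43,i+\frac13]$. So for large $A$, the drift of $u$ on $I_i$ is at least
$$2A(u+2)-u-C\ge Ai.$$

Cut phase $i$ into intervals of length $1/(10Ai)$, the last possibly shorter. By the reflection principle, the noise driving $u$ oscillates by at most $1/20$ on all of them, except with probability $CAi\,e^{-cAi}$. For large $A$, these probabilities sum over $i$ to at most $1/2$. Let $\mathcal A$ be the event that no exception occurs and $u_0\ge0$. It has probability at least $1/4$ and depends only on the initial value and noise of $u$.

On $\mathcal A$, if $u$ stays in $I_i$ during a time interval $[s,t]$ of phase $i$, then
$$u_t-u_s\ge Ai(t-s)/2-1/10.$$
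So if $u\ge i-1$ at the start of that phase, it reaches $[i+\frac15,\infty)$ within one time unit and then stays above $i$ until the phase ends. By induction, $\omega(u_t)=1$ during the last unit of time.

**The gap.** Take $J_S=\ell_K(\xi)$. Then $\xi$ satisfies Lemma B.1 with $b_t=\beta_t\alpha_n\omega(u_t)$. By (7) and Lemma B.2, the worst-case gap is at least
$$c\min\{1,\sqrt{K/N}\}\ge c\min\{1,\sqrt{\beta r^n/N}\}.$$

If $n\ge\log_r(N/\beta)+C_r$, then $K\ge N$. In that case take the empirical risk $J_S=N^{-1}\sum_i\ell_{K/N}(\xi_i)$. Each $\xi_i$ satisfies Lemma B.1 with $K/N$ in place of $K$, so $\mathbb P(\xi_i>0)\ge\frac12+c$ in the limit. The event is open, so the same bound, with a smaller $c$, holds for a loss far enough along the sequence in Lemma B.2. Its expected training error is at most $\frac12-c$, and its population error is $\frac12$. ∎
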